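\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\triangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\tint}{\tau_{\mathrm{int}}}

\title{The worm process for the critical Ising model has nearly linear\\ autocorrelation times in dimensions four and above}
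\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worm process for the zero-field Ising model on the $d$-dimensional torus with $n$ vertices. Let $d\ge4$ and $\beta_c/2\le\beta\le\beta_c$. We prove that the integrated autocorrelation time is at most $n(\log n)^{O(1)}$ for every observable whose supremum exceeds its standard deviation by at most a polynomial factor. The Li--Sokal bound is therefore sharp up to logarithms, down to and including the upper critical dimension. If $\beta_c/2\le\beta\le\beta_c-n^{-2/5}$, we also prove that the relaxation time is of order exactly $n$ for $d\ge7$, and within logarithmic factors of $n$ for $d=6$.
\end{abstract}

\section{Introduction}

The zero-field ferromagnetic Ising model on a finite graph $G=(V,E)$ gives a configuration $\sigma\in\{-1,+1\}^V$ a probability proportional to
\begin{equation}\label{ising}
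\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v\Big).
\end{equation}
Numerical work on this model is concentrated near the critical point $\beta_c$, which is where Markov chains tend to be slow. Measured in sweeps of $n=|V|$ elementary moves, autocorrelation times typically grow like $\xi^z$. Here $\xi$ is the correlation length, or the side length of the system at $\beta_c$, and $z$ is the dynamic critical exponent. For single-spin dynamics one expects $z\approx2$.

The worm process of Prokof'ev and Svistunov~\cite{PS} moves two defects through the high-temperature graphs of the model, one edge at a time. It is widely used because, despite being local, it shows almost no critical slowing down. The argument of Li and Sokal~\cite{LS}, applied to the number of occupied edges, gives $z\ge\alpha/\nu$, and the simulations of Deng, Garoni and Sokal~\cite{DGS} indicate equality in three dimensions. In dimensions $d\ge4$, where $\alpha=0$, equality means $z=0$. Simulations of a reversible variant on the complete graph point to this value~\cite{Elci}.

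The rigorous theory begins with Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT}. Building on the canonical paths of Jerrum and Sinclair~\cite{JS}, they bounded the relaxation time by $4\Delta|E|n^4$ on any connected graph of maximum degree $\Delta$. On a torus this is $O(n^5)$. Their analysis was an ingredient in the proof of rapid mixing for random-cluster dynamics~\cite{GJ}, and has been adapted to decoding problems~\cite{TBP}. For random-cluster dynamics, Feng, Guo and Zhang~\cite{FGZ} recently obtained the mixing time bound $O(|E|n\log n)$ by a two-replica argument. These bounds hold on general graphs, and they are far from the nearly linear behaviour seen in worm simulations.

In this article we prove that the integrated autocorrelation times of the worm process have $z=0$ on the critical torus, for every $d\ge4$. For $d\ge6$ we also prove that the relaxation time has $z=0$ as $\beta_c$ is approached from below. The process is exactly the one analysed in~\cite{CGHT}.

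The proofs treat the worm as a lamplighter. We superpose its configuration with an independent replica, and regard each cluster of the union as a lamp, which is switched by exchanging the two replicas there. A lamplighter walk relaxes in the time needed to hit one lamp~\cite{PR}, which here should be of order $n$. The difficulty is that the worm creates and destroys lamps as it moves. We use the fact that switching a lamp commutes with every move that does not touch it, and estimate the remaining commutator, in the spirit of the Bochner method~\cite{BCDP}. To reach $d=4$, we compare the worm with a slower process in which a few randomly marked clusters are hard to enter. Switching and backbones are classical tools~\cite{GHS,Aiz,ABF}, and the two-replica formula for the variance is also used in~\cite{FGZ}.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and lists the static results that we quote, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:worm} defines the process and the cluster swaps. Section~\ref{sec:estimates} contains four estimates on which both theorems rest. The relaxation time is bounded in Section~\ref{sec:gap}, and the critical torus is treated in Section~\ref{sec:critical}. Section~\ref{sec:auto} deduces the bounds on autocorrelation times.

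\subsection{Preliminaries}\label{sec:prelim}
From now on $G$ is the nearest-neighbour torus $(\ZZ/L\ZZ)^d$, with $d\ge4$, $L\ge3$ and $n=L^d$. We write $|u-v|$ for the $\ell^\infty$ distance, and balls and diameters refer to it. The graph distance in an edge set $A$ is $d_A$. We let $\beta_c$ be the critical point of $\ZZ^d$, and assume
\[
\beta_c/2\le\beta\le\beta_c,\qquad x=\tanh\beta .
\]
Constants $c,C>0$ depend only on $d$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, and call a quantity \emph{negligible} if it is at most $Cn^Ce^{-\log^2n}$. For bounded $L$ our results follow from irreducibility, so the proofs assume that $L$ is large. We set
\[
g(u,v)=\langle\sigma_u\sigma_v\rangle,\quad g_2(u,v)=\sum_wg(u,w)g(w,v),\quad \chi=\sum_vg(u,v),\quad B=\sum_vg(u,v)^2 .
\]
By Cauchy--Schwarz, $g_2\le B$.

Besides the Griffiths inequalities, we quote the following facts.

First, for $0<\beta<\beta_c$ put $\xi=C(\beta_c-\beta)^{-1/2}$, with an extra factor $|\log(\beta_c-\beta)|$ if $d=4$. The two-point function of $\ZZ^d$ is at most $C(1+|v|)^{2-d}e^{-|v|/\xi}$. This follows from~\cite[(1.11)]{DP}, where the sharp length is bounded using~\cite[Theorem 1.4]{DP} and the susceptibility bounds of~\cite{Aiz,AG}. The two-point function of the torus is at most the periodization of that of $\ZZ^d$~\cite[Proposition 1.7]{LPS}. Summing over periods gives
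\begin{equation}\label{plateau}
g(u,v)\le C\Big((1+|u-v|)^{2-d}+\frac{\xi^2}{n}\Big)e^{-|u-v|/2\xi},\qquad \chi\le C\xi^2 .
\end{equation}

Second, if $h\sum_v\sigma_v$ is added to the exponent in~\eqref{ising}, then the magnetization of $\ZZ^d$ at $\beta_c$ satisfies~\cite{AF}
\begin{equation}\label{mag}
m(h)\le Ch^{1/3}|\log h|^C,\qquad 0<h\le1/2 .
\end{equation}

\subsection{Statement of Main Results}\label{sec:results}
Let $P$ be the transition matrix of the worm process, given in~\eqref{transition} below, with state space $\worm$ and stationary law $\pi$. Its Dirichlet form and relaxation time are
\[
\sE(f)=\frac12\sum_{A,A'}\pi(A)P(A,A')(f(A)-f(A'))^2,\qquad \rel=\sup_f\frac{\var_\pi f}{\sE(f)} .
\]
If $\varrho_f(t)$ is the normalized autocorrelation function of $f$ in equilibrium, the integrated autocorrelation time is $\tint(f)=\frac12+\sum_{t\ge1}\varrho_f(t)$. Our first result is a weak Poincar\'e inequality, in the sense of~\cite{RW}.

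\begin{theorem}\label{thm:weak}
Let $d\ge4$ and $\beta_c/2\le\beta\le\beta_c$. Every $f:\worm\to\mathbb R$ satisfies
\[
\var_\pi f\le Cn(\log n)^C\,\sE(f)+Ce^{-\frac12\log^2n}\,\|f\|_\infty^2 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge4$ and $\beta_c/2\le\beta\le\beta_c$. For each $k\ge1$ there is $C_k$, depending only on $d$ and $k$, such that the following hold.
\begin{enumerate}
\item[(i)] If $f$ is non-constant and $\|f\|_\infty^2\le n^k\var_\pi f$, then $\tint(f)\le C_kn(\log n)^C$.
\item[(ii)] From any initial law $\nu\le n^k\pi$, the process is within total variation distance $1/n$ of $\pi$ after $C_kn(\log n)^C$ steps.
\item[(iii)] The number of occupied edges $\sN(A)=|A|$ satisfies $cn\le\tint(\sN)\le Cn(\log n)^C$.
\end{enumerate}
\end{corollary}

The second result has no error term, and for $d\ge7$ no logarithms.

\begin{theorem}\label{thm:gap}
Let $\beta_c/2\le\beta\le\beta_c-n^{-2/5}$. If $d\ge7$, then
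\[
cn\le\rel\le Cn .
\]
If $d=6$, then $cn\le\rel\le Cn\log^2(\beta_c-\beta)$.
\end{theorem}

\begin{remark}
The range of Theorem~\ref{thm:gap} includes correlation lengths much larger than $L$, but it stops short of the critical window $\beta_c-\beta=O(n^{-1/2})$. We do not obtain a nearly linear relaxation time inside that window, or for $d=4,5$. Nor do we obtain a nearly linear mixing time from a fixed initial state.
\end{remark}

\section{The worm process and its replica}\label{sec:worm}

\subsection{Worm process}
Let $\partial A$ be the set of odd vertices of $A\subseteq E$, which we call its \emph{defects}, and let $\sC_W=\{A:\partial A=W\}$. We write $uw$ for $\{u\}\sd\{w\}$, so that $uu=\emptyset$. For a subgraph $H$, let $Z_H$ be the sum of $x^{|A|}$ over its even edge sets, and put $\lambda_H(A)=x^{|A|}/Z_H$ for $A\subseteq E(H)$. We drop the subscript when $H=G$. By the high-temperature expansion, $\lambda_H(\sC_{uw})$ is the two-point function of $H$. Hence $\lambda_H(\sC_{uw})\le g(u,w)$.

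The state space is $\worm=\bigcup_{u,w}\sC_{uw}$. Let $\psi(A)\in\{n,2\}$ be the number of ordered pairs $(u,w)$ with $uw=\partial A$. Then $\pi(A)=\psi(A)\lambda(A)/(n\chi)$. On the torus, the lazy Metropolis chain of~\cite{CGHT} has the off-diagonal entries
\begin{equation}\label{transition}
P(A,A\sd e)=\frac{x^{\one(e\notin A)}}{2d}\times
\begin{cases}1/n,&\partial A=\emptyset,\\ 1/2,&\partial(A\sd e)=\emptyset,\\ 1/4,&\text{otherwise,}\end{cases}
\qquad A,A\sd e\in\worm .
\end{equation}
Write $\nabla_ef(A)=f(A\sd e)-f(A)$. It is convenient to use the unnormalized quantities
\begin{align}
\|f\|^2&=\sum_{u,w}\sum_{A\in\sC_{uw}}\lambda(A)f(A)^2=n\chi\,\pi(f^2),\label{norm}\\
D(f)&=\sum_{u,w}\sum_{e\ni w}\sum_{A\in\sC_{uw}}\lambda(A)\,x^{\one(e\notin A)}(\nabla_ef)^2=8d\,n\chi\,\sE(f).\label{energy}
\end{align}
The last equality is checked separately in the three cases of~\eqref{transition}. We define $\|\cdot\|_H$ and $D_H$ in the same way on a subgraph. A term $(A,u,w,e)$ of~\eqref{energy} is called a \emph{step}. If $e=ww'$, the reversed step $(A\sd e,u,w',e)$ has the same weight. Since $x\ge c$, the factor $x^{\one(e\notin A)}$ affects only constants.

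\subsection{Switching}
Let $\eta$ contain each edge of $H$ independently with probability $x^2$. For $S,T\subseteq V$ define
\[
\EE_H^{S,T}[\Phi]=\sum_{A\in\sC_S}\sum_{F\in\sC_T}\lambda_H(A)\lambda_H(F)\,\EE_\eta\Phi(A,F,\eta).
\]
We abbreviate $\EE_H^{S}=\EE_H^{S,\emptyset}$ and $\EE_H=\EE_H^{\emptyset,\emptyset}$. The last of these has total mass one. Put $\omega=A\cup F\cup\eta$. The vertex sets of the components of $\omega$ are called \emph{clusters}.

The weight of a triple $(A,F,\omega)$ is proportional to a product over edges. The factor is $x$ on $A\sd F$, it is $x^2$ on the rest of $\omega$, and it is $1-x^2$ off $\omega$. So the weight depends only on $\omega$ and $A\sd F$. If $p\subseteq\omega$ is chosen as a function of $\omega$, then
\begin{equation}\label{switch}
(A,F,\omega)\mapsto(A\sd p,F\sd p,\omega)
\end{equation}
is a weight-preserving bijection. This is the switching lemma of~\cite{GHS,Aiz}.

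\begin{lemma}\label{lem:switch}
Fix $u,z$. Choose, as a function of $\omega$, a trail in $\omega$ with vertices $u=w_0,\dots,w_k$ and distinct edges $e_i=w_iw_{i+1}$. Put $A_i=A\sd\{e_0,\dots,e_{i-1}\}$. For nonnegative $\Phi$ and $\Psi$,
\begin{align*}
\EE_H^{\emptyset,uz}\Big[\sum_{i<k}\Phi(A_i,\omega,w_i,e_i)\Big]&\le\sum_w\sum_{e\ni w}\EE_H^{uw,wz}[\Phi(A,\omega,w,e)],\\
\EE_H^{\emptyset,uz}[\Psi(A_k,w_k)]&\le\sum_w\EE_H^{uw,wz}[\Psi(A,w)] .
\end{align*}
The same holds if $F$ ranges over edge sets of $G$ with weight $\lambda$, and $\omega$ is restricted to $H$.
\end{lemma}
\begin{proof}
For fixed $(w,e)$ there is at most one $i$ with $(w_i,e_i)=(w,e)$. Apply~\eqref{switch} to the first $i$ edges of the trail. For the second bound use the whole trail. Edges of $F$ outside $H$ are never changed.
\end{proof}

\subsection{Backbones}
Fix an ordering of $E$. We explore $A$ from a defect $u$ as follows. At the current vertex, inspect in order the incident edges that have not yet been inspected, and cross the first one found to be in $A$. By parity, this cannot halt before it reaches another defect. The trail up to that moment is the \emph{backbone} of $A$~\cite{Aiz,ABF}. For $A\in\sC_{uu}$ the backbone is the single vertex $u$.

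For $s\ge2$, let $g^{(s)}$ be the two-point function of $G$ with $x$ replaced by $(1-1/s)x$.

\begin{lemma}\label{lem:backbone}
Let $H$ be a subgraph of $G$, and let $s\ge2$.
\begin{enumerate}
\item[(a)] The $A\in\sC_{uv}$ whose backbone makes first visits to $v_1,\dots,v_k$, in this order, have $\lambda_H$-weight at most $g(u,v_1)g(v_1,v_2)\cdots g(v_k,v)$.
\item[(b)] Those whose backbone has at most $ds$ edges have weight at most $Cg^{(s)}(u,v)$. Those whose backbone passes from $y$ to $y'$ in at most $s$ edges have weight at most $Cn^2g^{(s)}(y,y')$.
\item[(c)] If $|T|=2j$, the $\EE_H$-probability that $T$ lies in one cluster with at most $s$ vertices is at most
$\big(C^j\sum\prod g^{(s)}(y,y')\big)^2$. The sum is over pairings of $T$, and the product is over pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
An initial piece $\zeta$ of the exploration, from $u$ to $y$, determines the set $\bar\zeta$ of inspected edges. The exploration of $A$ begins with $\zeta$ exactly when $A\cap\bar\zeta=\zeta$. In that case
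\[
\lambda_H(A)=\rho_H(\zeta)\,\lambda_{H\setminus\bar\zeta}(A\setminus\zeta),\qquad \rho_H(\zeta)=x^{|\zeta|}Z_{H\setminus\bar\zeta}/Z_H,
\]
and the exploration continues as that of $A\setminus\zeta$ in $H\setminus\bar\zeta$.

Let $\Gamma$ be a family of initial pieces from $u$ to $y$, none of which extends another. They define disjoint subsets of $\sC_{uy}$, so $\sum_\Gamma\rho_H\le g(u,y)$. The ratio $Z_H/Z_{H\setminus e}=1+x\lambda_{H\setminus e}(\sC_e)$ increases with $x$, so $Z_{H\setminus\bar\zeta}/Z_H$ decreases with $x$. If the pieces in $\Gamma$ have at most $ds$ edges, we therefore get
\[
\sum_\Gamma\rho_H\le(1-1/s)^{-ds}g^{(s)}(u,y)\le4^dg^{(s)}(u,y).
\]

For (a), cut the backbone at the first visits, and sum over the pieces from last to first. The first claim of (b) has just been proved. For the second, cut at the two times in question, for which there are at most $Cn^2$ choices.

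For (c), apply~\eqref{switch} with a subset $p$ of the cluster such that $\partial p=T$. Both replicas then have defect set $T$. In each of them, explore $j$ successive backbones, always starting from the first defect not yet paired. These stay in the cluster, so each has at most $ds$ edges.
\end{proof}

Part (a) with $k=1$ gives
\begin{equation}\label{length}
\sum_{F\in\sC_{wy}}\lambda_H(F)\,(1+d_F(w,y))\le g_2(w,y).
\end{equation}

\subsection{Cluster swaps}
Let $\partial F=\emptyset$. A cluster is \emph{free} if it contains no defect of $A$. Let $H-U$ denote $H$ with the vertices of $U$ deleted. If $\Phi_1$ depends only on the edges meeting $U$, and $\Phi_2$ only on the other edges, then the product form of the weights gives
\begin{equation}\label{markov}
\EE_H^{uw}[\Phi_1\Phi_2;\ U\text{ is a free cluster}]=\EE_H[\Phi_1;\ U\text{ is a free cluster}]\;\EE^{uw}_{H-U}[\Phi_2].
\end{equation}

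For a free cluster $U$, the \emph{swap} $\tau_U$ exchanges $A$ and $F$ on the edges inside $U$. Swaps commute, and they preserve weights, defects and $\omega$.

Given a family $\sU$ of vertex sets, let $\sK$ be the set of free clusters that belong to $\sU$. We regard $f:\worm\to\mathbb R$ as a function of $(A,F,\eta)$, and put
\[
h_U=(f-f\circ\tau_U)\,\one(U\in\sK).
\]
The proofs compare three quadratic forms in $f$:
\begin{equation}\label{forms}
\begin{gathered}
X=\sum_U\EE[h_U^2],\qquad\quad Y=\sum_U\sum_{u,w}\ \sum_{e\ni w,\ e\cap U\ne\emptyset}\EE^{uw}[h_U^2],\\
Q=\sum_U\sum_{u,w}\ \sum_{e\ni w,\ e\cap U=\emptyset}\EE^{uw}\big[x^{\one(e\notin A)}(\nabla_eh_U)^2\big].
\end{gathered}
\end{equation}
Here $\nabla_e$ acts on $A$ only. Thus $X$ measures the effect of a swap when there are no defects, and $Y$ measures it when the worm is about to touch the cluster. The form $Q$ measures how that effect changes as the worm moves elsewhere.

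Let $\Pi_\sU f$ be $f$ minus its average over the group generated by the swaps of $\sK$. Under $\EE$, swapping all clusters turns $A$ into $F$. The variance of $f$ under $\EE$ is $\var_0f=\frac12\EE[(f(A)-f(F))^2]$. Expand $f$ in Walsh functions on each orbit of the swaps. If the families $\sU_i$ together contain all sets with at least two vertices, this gives
\begin{equation}\label{walsh}
\var_0f\le2\sum_i\EE[(\Pi_{\sU_i}f)^2],\qquad\quad \EE[(\Pi_\sU f)^2]\le X/4 .
\end{equation}

For $\ell\in\{2,4,8,\dots\}$, we say that $\sU$ has \emph{scale} $\ell$ if $\ell/2<|U|\le\ell$ for all $U\in\sU$. We then set
\[
a=\max_{U\in\sU}\max_{w}\sum_{z\in U}g(w,z),\qquad b=\max_{U\in\sU}\max_{w}\sum_{z\in U}g_2(w,z),
\]
so that $1\le b\le\ell B$.

\section{Estimates for cluster swaps}\label{sec:estimates}

The first estimate reduces the problem to configurations without defects.

\begin{lemma}\label{lem:close}
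For every subgraph $H$ and every function $f$,
\[
\|f\|_H^2\le2n\chi\,\EE_H[f^2]+C\chi^2(\log n)\,D_H(f).
\]
\end{lemma}
\begin{proof}
Take a shortest path from $u$ to $z$ in $\omega$, and use the notation of Lemma~\ref{lem:switch}. By~\eqref{switch}, $\|f\|_H^2=\sum_{u,z}\EE_H^{\emptyset,uz}[f(A_k)^2]$. Since $d_\omega(w_i,z)=k-i$, Cauchy--Schwarz gives
\[
f(A_k)^2\le2f(A)^2+C\log n\sum_{i<k}d_\omega(w_i,z)\,(\nabla_{e_i}f(A_i))^2 .
\]
The first term contributes at most $2n\chi\,\EE_H[f^2]$. To the second apply Lemma~\ref{lem:switch}, and then $d_\omega\le d_F$, the bound~\eqref{length}, and $\sum_zg_2(w,z)=\chi^2$.
\end{proof}

In the rest of this section $\sU$ has scale $\ell$. The next estimate says that a worm which has reached a cluster can swap it.

\begin{lemma}\label{lem:unwind}
We have $Y\le Cb\log(2\ell)\,D(f)$ and $X\le CB\ell^{-1}\log(2\ell)\,D(f)$.
\end{lemma}
\begin{proof}
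We first consider a single connected graph with at most $\ell$ vertices, graph distance $d(\cdot,\cdot)$ and root $y$. We claim that for any even edge set $N$ and any function $\varphi$ of edge sets,
\begin{equation}\label{fourier}
\sum_{\partial S=\emptyset}(\varphi(S)-\varphi(S\sd N))^2\le C\log(2\ell)\sum_w(1+d(w,y))\sum_{e\ni w}\ \sum_{\partial S=yw}(\nabla_e\varphi(S))^2 .
\end{equation}
Let $T_w$ be the path from $y$ to $w$ in a breadth-first spanning tree. Put $\varphi_w(S)=\varphi(S\sd T_w)$, a function on the group of even edge sets, and let $\hat\varphi_w$ be its unitary Fourier transform. For $e=ww'$ put $N_e=T_w\sd T_{w'}\sd e$. By Parseval's identity, the innermost sum in~\eqref{fourier} equals
\[
\sum_\theta\big(\hat\varphi_w(\theta)-\theta(N_e)\hat\varphi_{w'}(\theta)\big)^2,
\]
where $\theta$ runs over characters. The left side of~\eqref{fourier} is at most $\sum_{\theta\ne1}(2\hat\varphi_y(\theta))^2$. The sets $N_e$ generate the group, so for each $\theta\ne1$ there is an edge $e=ww'$ with $\theta(N_e)=-1$. At this $\theta$, write
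\[
2\hat\varphi_y=(\hat\varphi_y-\hat\varphi_w)+(\hat\varphi_w+\hat\varphi_{w'})+(\hat\varphi_y-\hat\varphi_{w'}).
\]
Telescope the first and last terms along the tree, whose edges have $N_e=\emptyset$. Cauchy--Schwarz with weights $1+d(\cdot,y)$, followed by the sum over $\theta$, proves~\eqref{fourier}.

Now suppose $u$ and $y$ are connected in $\omega$. We define a set $U(\omega,u,y)$ in two cases. If $u=y$, it is the cluster of $y$. If $u\ne y$ and deleting some edge at $y$ separates $u$ from $y$, it is the cluster of $y$ after this deletion. That edge is unique, since a self-avoiding path from $u$ to $y$ uses only one edge at $y$. Put
\[
Y_{u,y}=\EE^{uy}\big[(f-f\circ\tau_U)^2;\ U=U(\omega,u,y)\text{ is defined and lies in }\sU\big],
\]
where $\tau_U$ again exchanges $A$ and $F$ inside $U$. Then
\begin{equation}\label{pendant}
X\le\frac2\ell\sum_uY_{u,u},\qquad Y\le C\sum_{u,y}Y_{u,y}+CD(f).
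\end{equation}
The first bound is immediate. For the second, the terms of $Y$ with $w\in U$ have $u=w$, and are covered by $Y_{u,u}$. In the other terms, $e=wy\notin\omega$ with $y\in U$. Adding $e$ to $A$ maps them injectively to terms of $Y_{u,y}$, and multiplies the weight by $x$. It changes $f-f\circ\tau_U$ by $\nabla_ef-(\nabla_ef)\circ\tau_U$. These errors contribute at most $CD(f)$, because $\tau_U$ preserves weights and each edge meets at most two clusters.

In $Y_{u,y}$, fix $\omega$, $A\sd F$ and the edges of $A$ that are not inside $U$. The part of $A$ inside $U$ then ranges with equal weights over the even subsets of $\omega$ there. The swap adds to it a fixed even set. So~\eqref{fourier} gives
\begin{equation}\label{unwound}
Y_{u,y}\le C\log(2\ell)\sum_w\sum_{e\ni w}\EE^{uw,wy}\big[(1+d_F(w,y))(\nabla_ef)^2;\ w\in U(\omega,u,y)\in\sU\big].
\end{equation}
For $y=u$, the bounds~\eqref{length} and $g_2\le B$ now prove the claim about $X$.

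For the claim about $Y$, fix $(A,u,w)$ and a self-avoiding path in $A$ from $w$ to $u$. Suppose the event in~\eqref{unwound} holds for some $y$ and some $\omega\supseteq A$. Then the path visits $y$, and stays in $U(\omega,u,y)$ until it does. Taking the last such $y$ along the path, we see that all such $y$ lie in a single member of $\sU$. By~\eqref{length}, the sum over $y$ and $F$ is at most $b$.
\end{proof}

Next we bring the worm to the cluster. A third replica serves as a guide.

\begin{lemma}\label{lem:transport}
We have $\chi X\le C(aY+bQ)/\ell$.
\end{lemma}
\begin{proof}
Fix $U\in\sU$, and let $H=G-U$ and $\phi(w)=|U|^{-1}\sum_{z\in U}g(w,z)$. Then $\max\phi\le2a/\ell$ and $\sum_w\phi(w)^2\le2b/\ell$.

On the event $U\in\sK$, freeze $F$, $\eta$ and the part of $A$ inside $U$. We use $A$ for the remaining part, and regard $h_U$ as a function $h$ of it. By~\eqref{markov}, this part has weight $\lambda_H$ in each of the forms~\eqref{forms}, and the frozen variables have the same weight in all of them.

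Sample a \emph{guide} $(z,u,J)$, with $z\in U$, $u\in V$ and $J\in\sC_{uz}$, with probability $\lambda(J)/(\chi|U|)$. Sample also an independent copy $\eta'$ of $\eta$, and write $\mathbf E$ for the average over all these choices. Given $A$ with $\partial A=\emptyset$, let $\omega'$ be the restriction of $A\cup J\cup\eta'$ to $H$. If $u\notin U$, choose a trail in $\omega'$ from $u$ to a neighbour of $U$ that minimizes $\sum_{i<k}\phi(w_i)$. If $u\in U$, use the trivial trail.

The backbone of $J$ from $u$, stopped just before it enters $U$, is one of the competing trails. It visits each vertex at most $2d$ times. By Lemma~\ref{lem:backbone}(a), it visits $w$ with probability at most $\chi^{-1}\sum_ug(u,w)\phi(w)=\phi(w)$. Hence, for \emph{every} $A$,
\begin{equation}\label{cost}
\mathbf E\sum_{i<k}\phi(w_i)\le C\sum_w\phi(w)^2 .
\end{equation}
Telescope $h$ along the trail, average over the guide, and apply Cauchy--Schwarz:
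\begin{equation}\label{telescope}
h(A)^2\le2\,\mathbf E[h(A_k)^2]+2\,\mathbf E\Big[\sum_{i<k}\phi(w_i)\Big]\,\mathbf E\Big[\sum_{i<k}\frac{(\nabla_{e_i}h(A_i))^2}{\phi(w_i)}\Big].
\end{equation}
Now apply Lemma~\ref{lem:switch} to $(A,J,\omega')$. After switching, the guide has defects $wz$, and its total weight, summed over $z$, is $\phi(w)/\chi$. Thus for nonnegative $\Phi$ and $\Psi$,
\begin{equation}\label{density}
\begin{aligned}
\sum_{\partial A=\emptyset}\lambda_H(A)\,\mathbf E\sum_{i<k}\Phi(A_i,w_i,e_i)&\le\frac1\chi\sum_{u,w}\phi(w)\sum_{e\ni w,\ e\in E(H)}\ \sum_{A\in\sC_{uw}}\lambda_H(A)\Phi(A,w,e),\\
\sum_{\partial A=\emptyset}\lambda_H(A)\,\mathbf E\,\Psi(A_k,w_k)&\le\frac1\chi\sum_{u,w}\phi(w)\sum_{A\in\sC_{uw}}\lambda_H(A)\Psi(A,w).
\end{aligned}
\end{equation}
The vertex $w_k$ lies in $U$ or next to it. So after summing over the frozen variables and over $U$, the two terms of~\eqref{telescope} are at most $CaY/(\ell\chi)$ and $CbQ/(\ell\chi)$.
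\end{proof}

The last estimate controls $Q$. We extend $D$ to functions of $(A,F,\eta)$ by using $\EE^{uw}$ in~\eqref{energy}, and likewise $\|\cdot\|$. We write $D(\cdot,\cdot)$ for the associated bilinear form.

\begin{lemma}\label{lem:commute}
We have $Q\le2\sum_UD(h_U,f)+6\sqrt{Y\,D(f)}$.
\end{lemma}
\begin{proof}
Split the steps in $D(h_U,f)$ according to whether $e$ meets $U$.

A step that avoids $U$ preserves the event $U\in\sK$. On this event it commutes with $\tau_U$, and its weight is invariant under $\tau_U$. Since $h_U$ is odd under $\tau_U$, we may replace $f$ by its odd part $h_U/2$. Summed over $U$, these steps contribute $Q/2$.

If $U\in\sK$ and $e$ meets $U$, the step puts a defect in $U$, so $h_U$ vanishes after it. These steps and their reversals contribute
\[
-2\sum_U\sum_{u,w}\ \sum_{e\ni w,\ e\cap U\ne\emptyset}\EE^{uw}\big[x^{\one(e\notin A)}h_U\nabla_ef\big].
\]
Each edge meets at most two clusters, so this has absolute value at most $2\sqrt{2Y\,D(f)}$.
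\end{proof}

\section{Proof of the relaxation time bound}\label{sec:gap}

The lower bounds come from the Li--Sokal test function.

\begin{lemma}\label{lem:lower}
We have $\var_\pi\sN\ge cn$ and $\sE(\sN)\le1/2$.
\end{lemma}
\begin{proof}
A move changes $\sN$ by at most one, which gives the second bound. For the first, choose at least $cn$ edge-disjoint plaquettes, and condition on the orbit of $A$ under flipping them. The flips are conditionally independent. Each plaquette that is empty or full contributes at least $c$ to the conditional variance. With $S=\sum_v\sigma_v$, the probability that a plaquette $p$ is empty equals
\[
\frac{\sum_\sigma S^2\prod_{uv\notin p}(1+x\sigma_u\sigma_v)}{\sum_\sigma S^2\prod_{uv\in E}(1+x\sigma_u\sigma_v)}\ge\frac1{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemma~\ref{lem:lower} gives $\rel\ge cn$. For the upper bound, note that $\xi^2\le Cn^{2/5}$. From~\eqref{plateau} we obtain
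\begin{equation}\label{offcritical}
\chi^2\log n\le Cn,\qquad g_2(u,v)\le C\big((1+|u-v|)^{4-d}+n^{-1/5}\big),\qquad B\le C .
\end{equation}
For the middle bound, split $g$ into a part below $C(1+|u-v|)^{2-d}$ and a part below $C\xi^2/n$. Any convolution involving the second part is at most $C\chi\xi^2/n$.

Let $f$ be an eigenfunction of $P$ with eigenvalue $1-1/\rel$. Then $D(f)=\gamma\|f\|^2$, where $\gamma=8d/\rel$. We may assume $\gamma n\le c_0$ for a small constant $c_0$, since otherwise there is nothing to prove.

Let $\sU$ consist of all sets with $\ell/2<|U|\le\ell$. The eigenvalue equation holds for each fixed $(F,\eta)$, and $h_U$ is odd under $\tau_U$. Hence $2D(h_U,f)=\gamma\|h_U\|^2$. Apply Lemma~\ref{lem:close} on $G-U$, using~\eqref{markov}, and add the terms with $u=w\in U$. This gives
\[
\sum_U\|h_U\|^2\le3n\chi X+CnQ .
\]
For small $c_0$, Lemma~\ref{lem:commute} therefore yields $Q\le6c_0\chi X+12\sqrt{Y\,D(f)}$. Insert this in Lemma~\ref{lem:transport}. As $b/\ell\le B\le C$, the term in $X$ can be absorbed on the left. Lemma~\ref{lem:unwind} then gives
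\begin{equation}\label{scale}
\chi X\le C\,\frac{ab+b^{3/2}}{\ell}\,\log(2\ell)\,D(f).
\end{equation}

Put $\ell_*=(\beta_c-\beta)^{-5/4}\le\sqrt n$. For $\ell\le\ell_*$, summing~\eqref{plateau} and~\eqref{offcritical} over any $\ell$ points gives
\[
a\le C\ell^{2/d},\qquad b\le C(\ell^{4/d}+\ell n^{-1/5})\le C(\ell^{4/d}+\ell^{3/5}).
\]
The fraction in~\eqref{scale} is thus at most $C\ell^{-1/10}$ if $d\ge7$, and at most $C$ if $d=6$. For $\ell>\ell_*$ we use the second bound of Lemma~\ref{lem:unwind}. Since $\chi\le C\ell_*^{4/5}$, the sum of $\chi X$ over these scales is at most $CD(f)$.

By~\eqref{walsh}, we conclude that $\chi\var_0f\le C\Theta D(f)$, where $\Theta=1$ for $d\ge7$ and $\Theta=\log^2\ell_*$ for $d=6$. Since $\pi(f)=0$, Lemma~\ref{lem:close} gives
\[
\|f\|^2\le\|f-\EE f\|^2\le Cn\Theta\,D(f)=Cn\Theta\gamma\,\|f\|^2 .
\]
Hence $\rel\le Cn\Theta$.
\end{proof}

\section{Proof of the weak Poincar\'e inequality}\label{sec:critical}

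At $\beta_c$, or when $d=4$, the quantity $b$ is of order $\ell$ even for typical clusters, and~\eqref{scale} loses a factor $\sqrt\ell$. This loss comes from the steps that enter a cluster, so we shall slow those steps down. We first need some static estimates.

\subsection{Bounds on the critical measure}
For $2\le s\le n$, the inverse temperature of $g^{(s)}$ is at most $\beta_c-c/s$. By~\eqref{plateau}, there is an integer $R_s\ge\sqrt s$, with $R_s\lesssim\sqrt s$, such that
\begin{equation}\label{gs}
g^{(s)}(u,v)\lesssim(1+|u-v|)^{2-d}+s/n,\qquad g^{(s)}(u,v)\text{ is negligible if }|u-v|>R_s .
\end{equation}

\begin{lemma}\label{lem:static}
We have $\chi\lesssim\sqrt n$, $g(u,v)\lesssim(1+|u-v|)^{2-d}+n^{-1/2}$ and $B\lesssim1$.
\end{lemma}
\begin{proof}
For the first bound we may take $\beta=\beta_c$. We compare the torus with $\ZZ^d$ in a field $h>0$, using the duplicate variables of Ellis and Monroe~\cite{EM}.

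Doubling one side of a torus gives a double cover. Let $s_v$ and $t_v$ be the half-sum and half-difference of the two spins above $v$. The exponent of the Gibbs weight is $2\beta\sum_{uv}(s_us_v\pm t_ut_v)+2h\sum_vs_v$, with minus signs along a seam. Two disjoint copies of the torus give the same expression in variables $\tilde s,\tilde t$, with only plus signs. The sum of the two exponents is a polynomial with nonnegative coefficients in
\[
s_v+\tilde s_v,\quad s_v-\tilde s_v,\quad \tilde t_v+t_v,\quad \tilde t_v-t_v .
\]
For uniform spins, a monomial in these four variables has mean zero by symmetry, unless its exponents all have the same parity. In that case it is nonnegative, because the product of the four variables is $(s_v^2-\tilde s_v^2)^2$. Expanding the exponential shows that $s_v-\tilde s_v$ has nonnegative mean. By repeated doubling, the magnetization of $G$ is at most $m(h)$.

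Let $S=\sum_v\sigma_v$. In zero field, $\langle\cosh hS\rangle\le e^{h^2n\chi/2}$ by the Gaussian inequality~\cite{New}. Hence
\[
n\,m(h)\ge\frac{\langle S\sinh hS\rangle}{\langle\cosh hS\rangle}\ge hn\chi\,e^{-h^2n\chi/2}.
\]
Taking $h=(n\chi)^{-1/2}$ in~\eqref{mag} gives $(\chi/n)^{1/2}\lesssim(n\chi)^{-1/6}$, that is, $\chi\lesssim\sqrt n$.

Next let $k=\lceil\log^2n\rceil$ and $s=\lceil3k\chi\rceil\lesssim\sqrt n$. By Lemma~\ref{lem:backbone}(a), the backbones from $u$ with at least $s$ vertices have weight at most $\chi^{k+1}/\binom sk\le\chi3^{-k}$. By part (b), the others contribute at most $Cg^{(s)}(u,v)$ to $g(u,v)$. The second bound now follows from~\eqref{gs}. The third follows from the second, since $d\ge4$.
\end{proof}

Fix a scale $\ell\le\sqrt n$. Write $R=R_\ell$ and $\vartheta(r)=r^2+r^d\ell/n$. Given $K\ge1$, call a set $U$ with $\ell/2<|U|\le\ell$ \emph{regular} if its diameter is at most $R$, and every ball of integer radius $r\ge1$ contains at most $K\vartheta(r)$ of its points.

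\begin{lemma}\label{lem:regular}
There is $K\lesssim1$ such that, outside an event of negligible $\EE$-probability, every cluster with $\ell/2<|U|\le\ell$ is regular.
\end{lemma}
\begin{proof}
The bound on the diameter follows from Lemma~\ref{lem:backbone}(c) and~\eqref{gs}. Let $j=\lceil\log^2n\rceil$ and $K\ge4j$, and suppose that $U$ violates the other condition. Choose a ball $\Lambda$, of radius $r\le L$, that maximizes $|U\cap\Lambda|/\vartheta(r)$. By maximality, a ball of radius $r/(2\sqrt j)$ contains at most $|U\cap\Lambda|/(4j)$ points of $U$. (If that radius is less than one, use $K\ge4j$.) Choosing points one at a time, we find at least $(K\vartheta(r)/2)^{2j}$ ordered $2j$-tuples in $U\cap\Lambda$ whose mutual distances exceed $r/(2\sqrt j)$.

At these distances, $g^{(\ell)}\lesssim\vartheta(r)/r^d$. A fixed ball contains at most $(3r)^{2jd}$ tuples, and each has at most $(2j)^j$ pairings. By Lemma~\ref{lem:backbone}(c), the expected number of separated tuples in the ball that lie in a cluster of size at most $\ell$ is at most $(K_1\vartheta(r))^{2j}$. Here $K_1\lesssim1$ does not depend on $K$. Take $K\ge6K_1$, apply Markov's inequality, and sum over the at most $nL$ balls.
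\end{proof}

From now on $\sU$ is the family of regular sets. Given $M\ge1$, call $(A,F,\eta)$ \emph{crowded} if some ball of radius $3R$ meets more than $M$ members of $\sK$.

\begin{lemma}\label{lem:crowded}
There is $M\lesssim1$ such that $\EE^{uw}[\text{crowded}]$ is negligible for all $u,w$.
\end{lemma}
\begin{proof}
Let $N$ be the number of members of $\sK$ meeting a fixed ball of radius $3R$. We first show that $\EE_H[N]\le M_1$ for every subgraph $H$, where $M_1\lesssim1$.

Put $r=\lfloor\min(\sqrt\ell,L)/(8K)\rfloor$. If $r=0$, the ball has $\lesssim1$ points and the claim is clear. Otherwise $K\vartheta(r)\le\ell/4$, so each cluster counted by $N$ contains at least $\ell^2/8$ ordered pairs at distance more than $r$. These pairs lie in the concentric ball of radius $4R$, which has $\lesssim r^d$ points. Lemma~\ref{lem:backbone}(c) and~\eqref{gs} give
\[
\EE_H[N]\lesssim\ell^{-2}r^{2d}(r^{2-d}+\ell/n)^2=\ell^{-2}\vartheta(r)^2\le1 .
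\]

Removing one cluster at a time by~\eqref{markov}, we obtain $\EE_H^{uw}[N(N-1)\cdots(N-j+1)]\le M_1^j$ by induction on $j$. With $j=\lceil\log^2n\rceil$ and $M=6M_1+2j$, the event $N>M$ has weight at most $3^{-j}$. Now sum over the balls.
\end{proof}

\subsection{Reduction to a single scale}

\begin{proposition}\label{prop}
Let $\ell\le\sqrt n$, and let $\sU$ be the family of regular sets of scale $\ell$. There is a negligible $\epsilon$ such that every $f:\worm\to\mathbb R$ satisfies
\[
\EE[(\Pi_\sU f)^2]\lesssim\chi^{-1}D(f)+\epsilon\|f\|_\infty^2 .
\]
\end{proposition}

We first deduce the theorem from this.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
In~\eqref{walsh} we use three kinds of families. The regular sets of each scale $\ell\le\sqrt n$ are covered by Proposition~\ref{prop}. The remaining sets of those scales contribute a negligible multiple of $\|f\|_\infty^2$, by Lemma~\ref{lem:regular}. For each scale $\ell>\sqrt n$, Lemmas~\ref{lem:unwind} and~\ref{lem:static} give $X\lesssim D(f)/\chi$. There are $O(\log n)$ scales, so $\var_0f\lesssim D(f)/\chi+\epsilon\|f\|_\infty^2$ with $\epsilon$ negligible. Since $\chi^2\lesssim n$, Lemma~\ref{lem:close} gives
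\[
n\chi\var_\pi f\le\|f-\EE f\|^2\lesssim nD(f)+n\chi\epsilon\|f\|_\infty^2 .
\]
Divide by $n\chi$ and use~\eqref{energy}.
\end{proof}

\subsection{A slowed process}
Let $\delta=1/(8M)$, and let $\fa$ contain each member of $\sU$ independently with probability $\delta$. From now on $\EE^{uw}$ includes the average over $\fa$. The \emph{marked} clusters are those in $\sM=\fa\cap\sK$. We consider functions $\varphi$ of the \emph{marked state} $(A,F,\eta,\sM)$.

The gradient $\nabla_e$ flips $e$ in $A$ with $\fa$ held fixed. Give a step the factor $\kappa=1/\ell$ if it changes $\sM$, and $\kappa=1$ otherwise. Put
\[
h_U=(\varphi-\varphi\circ\tau_U)\,\one(U\in\sM).
\]
Define $X(\varphi)$, $Y(\varphi)$ and $Q(\varphi)$ by~\eqref{forms}, with the factor $\kappa$ inserted in $Q$. Let $D_\kappa$ be $D$ with the same factor, and put
\[
\tilde D(\varphi)=D_\kappa(\varphi)+Y(\varphi)/\ell .
\]
This is the Dirichlet form of a finite network on the marked states. Its transitions are worm steps and swaps of marked clusters.

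\begin{lemma}\label{lem:marked}
There are $T\lesssim1/\chi$ and a negligible $\epsilon$ such that every $\varphi$ satisfies
\[
X(\varphi)\le T\big(Q(\varphi)+Y(\varphi)/\ell\big)+\epsilon\|\varphi\|_\infty^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
We may assume $\|f\|_\infty=1$. By Lemma~\ref{lem:unwind} and $b\le\ell B$,
\begin{equation}\label{compare}
\tilde D(f)\lesssim D(f).
\end{equation}

The proof of Lemma~\ref{lem:commute} applies to $D_\kappa$, because $\kappa$ is invariant under swaps and under reversal of steps. The steps that touch a marked cluster now carry the factor $1/\ell$. So the error term is $6\sqrt{D_\kappa(\varphi)Y(\varphi)/\ell}\le3\tilde D(\varphi)$. Also, swaps commute and preserve the weights in $Y$, so the bilinear form of $Y$ satisfies $Y(h_U,\varphi)=Y(h_U)/2\ge0$. Therefore
\begin{equation}\label{bochner}
Q(\varphi)\le2\sum_U\tilde D(h_U,\varphi)+3\tilde D(\varphi).
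\end{equation}

Take the trace of the network on the states with $\partial A=\emptyset$, with $\EE$ as reversible measure. Apply its continuous-time semigroup to $f$, and extend the result harmonically to the other states. This gives functions $\varphi_t$ such that
\[
\EE[\varphi'\,\partial_t\varphi_t]=-\tilde D(\varphi',\varphi_t)\qquad\text{for every function }\varphi'\text{ of the marked state}.
\]
The maximum principle, the Dirichlet principle and the spectral theorem give
\[
\|\varphi_t\|_\infty\le1,\qquad \tilde D(\varphi_t)\le\tilde D(f),\qquad \EE[(\varphi_t-f)^2]\le t\tilde D(f).
\]
Let $h_U$ be formed from $\varphi_t$. By~\eqref{bochner} and Lemma~\ref{lem:marked},
\[
\frac{d}{dt}X(\varphi_t)=-4\sum_U\tilde D(h_U,\varphi_t)\le-2Q(\varphi_t)+6\tilde D(f)\le-\frac2T\big(X(\varphi_t)-\epsilon\big)+8\tilde D(f).
\]
Since $X(\varphi_0)\le4n$, at time $t=T\log^2n$ we have $X(\varphi_t)\le4T\tilde D(f)+\epsilon'$, with $\epsilon'$ negligible.

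Let $\Pi$ subtract the average over swaps of marked clusters. It is an orthogonal projection, and $\EE[(\Pi\varphi)^2]\le X(\varphi)/4$. Hence
\[
\EE[(\Pi f)^2]\le2\EE[(\varphi_t-f)^2]+X(\varphi_t)/2\lesssim T\tilde D(f)+\epsilon' .
\]
A nonempty subset of $\sK$ contains a marked cluster with probability at least $\delta$. As $f$ does not depend on the marks, the Walsh expansion gives $\EE[(\Pi f)^2]\ge\delta\,\EE[(\Pi_\sU f)^2]$. Now use~\eqref{compare} and $1/\delta\lesssim1$.
\end{proof}

It remains to prove Lemma~\ref{lem:marked}. The route of Lemma~\ref{lem:transport} may enter and leave other clusters many times, and each such step now costs a factor $\ell$ if the cluster is marked. We avoid most of this cost by leaving short-lived clusters unmarked.

\begin{proof}[Proof of Lemma~\ref{lem:marked}]
Fix $U\in\sU$ and $z_0\in U$. Take $H$, $\phi$, the frozen variables and the guide as in Lemma~\ref{lem:transport}. Put
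\[
\bar\phi(w)=(R+|w-z_0|)^{2-d}+n^{-1/2}.
\]
By Lemma~\ref{lem:static} and regularity, summing over dyadic radii $r\le L$,
\[
\sum_{z\in U}g(w,z)\lesssim\sum_rr^{2-d}\vartheta(r)+\ell/\sqrt n\lesssim1 .
\]
Here we used $\ell\le\sqrt n$ and $L^2\le\sqrt n$. Consequently
\begin{equation}\label{phis}
\ell\max\phi\lesssim1,\qquad \sum_w\phi(w)^2\le B\lesssim1,\qquad \sum_w\bar\phi(w)^2\lesssim1 .
\end{equation}

\emph{The route.} Call a trail \emph{slow} if any two of its vertices that are at most $\ell$ steps apart are within distance $R$. Among the slow trails in $\omega'$ from $u$ to a neighbour of $U$, choose one minimizing $\sum_{i<k}(\phi+\bar\phi)(w_i)$. If there is none, or if $u\in U$, use the trivial trail. The bounds~\eqref{density} still hold. Let $\sK_i$ be the value of $\sK$ for $A_i$ together with the frozen variables.

Call the route \emph{good} if the backbone of $J$ is slow and none of $A_0,\dots,A_k$ is crowded. This does not depend on $\fa$. The weight of the routes that are not good, summed over $U$ and the frozen variables, is negligible. For the first condition this follows from Lemma~\ref{lem:backbone}(b) and~\eqref{gs}. For the second it follows from~\eqref{density} and Lemma~\ref{lem:crowded}. In both cases the sum over $U$ costs a factor of at most $n$.

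On a good route the stopped backbone of $J$ is a competing trail. As in~\eqref{cost}, we get
\begin{equation}\label{cost2}
\mathbf E\Big[\sum_{i<k}(\phi+\bar\phi)(w_i);\ \text{good}\Big]\le C\sum_w(\phi+\bar\phi)(w)\,\phi(w)\lesssim1
\end{equation}
for every $A$.

\emph{The marks.} Fix a good route. Call $U'\in\sU$ \emph{near} if it meets the ball of radius $3R$ around $z_0$, and \emph{far} otherwise. A near set has the single time window $[0,k]$. A far set has the windows $[j\ell,(j+1)\ell]\cap[0,k]$, for $j\ge0$.

Let $\sP_i$ consist of the $U'\in\sK_i$ that remain in $\sK$ at all times between $i$ and at least one endpoint of their window containing $i$. Then $\sP_0=\sK_0$ and $\sP_k=\sK_k$, and $U\in\sP_i$ for all $i$. Moreover,
\begin{equation}\label{persist}
\sP_i\cap\sK_{i+1}\subseteq\sP_{i+1},\qquad \sP_{i+1}\cap\sK_i\subseteq\sP_i .
\end{equation}
At time $i$ we use the marks $\sM_i=\fa\cap\sP_i$.

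A step along $e$ can add or remove only those members of $\sK$ that meet $e$. So a far set in $\sK_i\setminus\sP_i$ contains a vertex visited in the current window, and hence comes within distance $R$ of $w_i$. As $A_i$ is not crowded, it follows that $|\sK_i\setminus\sP_i|\le2M$.

By~\eqref{persist}, the pair $(\sM_i,\sM_{i+1})$ has the law of $(\fa\cap\sK_i,\fa\cap\sK_{i+1})$, conditioned on $\fa$ missing $(\sK_i\cup\sK_{i+1})\setminus(\sP_i\cup\sP_{i+1})$. This family has at most $4M$ members, so the conditioning event has probability at least $1/2$. Let $h_i$ be the value of $h_U$ at the $i$th marked state, and let $\kappa_i$ be the factor of the $i$th marked step. We have shown that
\begin{equation}\label{marks}
\EE_\fa\big[\kappa_i(h_{i+1}-h_i)^2\big]\le2\,\EE_\fa\big[\kappa\,(\nabla_{e_i}h_U)^2\big](A_i).
\end{equation}

\emph{The expensive steps.} Call step $i$ \emph{expensive} if $\sP_i\ne\sP_{i+1}$. Put $\alpha_i=\ell\phi(w_i)$ for expensive steps, and $\alpha_i=\phi(w_i)$ for the others. Only expensive steps can change the marks, so $1/\alpha_i\le\kappa_i/\phi(w_i)$.

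At an expensive step, some set meeting $e_i$ does one of two things. Either it leaves $\sK$ after being present since the start of its window, or it enters $\sK$ and stays until the end of its window. A set does each of these at most once per window. The states at the endpoints of the windows are not crowded. Hence near sets cause at most $2M$ expensive steps in total, and far sets cause at most $2M$ in each window.

By~\eqref{phis}, the steps caused by near sets, and those in the last window, contribute $\lesssim1$ to $\sum\alpha_i$. At a step caused by a far set we have $|w_i-z_0|\ge3R$, so $\phi(w_i)\lesssim\bar\phi(w_i)$ by Lemma~\ref{lem:static}. The function $\bar\phi$ varies by a bounded factor within a window. So in a full window, $\ell\bar\phi(w_i)$ is at most a constant times the sum of $\bar\phi$ over its steps. Together with~\eqref{cost2}, this gives
\begin{equation}\label{cost3}
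\sum_{i<k}\alpha_i\lesssim1+\sum_{i<k}(\phi+\bar\phi)(w_i),\qquad \mathbf E\Big[\sum_{i<k}\alpha_i;\ \text{good}\Big]\lesssim1 .
\end{equation}

\emph{Conclusion.} The value $h_0$ does not depend on the guide. Telescope along good routes and apply Cauchy--Schwarz:
\[
h_0^2\le12\|\varphi\|_\infty^2\,\mathbf E[\text{not good}]+3\,\mathbf E[h_k^2;\text{good}]
+3\,\mathbf E\Big[\sum_{i<k}\alpha_i;\text{good}\Big]\,\mathbf E\Big[\sum_{i<k}\frac{\kappa_i(h_{i+1}-h_i)^2}{\phi(w_i)};\text{good}\Big].
\]
Average over $\fa$ and $A$, and sum over the frozen variables and over $U$. The left side becomes $X(\varphi)$. The first term on the right becomes a negligible multiple of $\|\varphi\|_\infty^2$. The second is $\lesssim Y(\varphi)/(\ell\chi)$, by~\eqref{density} and~\eqref{phis}. The third is $\lesssim Q(\varphi)/\chi$, by~\eqref{cost3}, \eqref{marks} and~\eqref{density}.
\end{proof}

\section{Autocorrelation times and warm starts}\label{sec:auto}

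\begin{proof}[Proof of Corollary~\ref{cor}]
Write Theorem~\ref{thm:weak} as $\var_\pi f\le\tau\sE(f)+\epsilon\|f\|_\infty^2$, with $\tau\ge1$, and put $v_t=\var_\pi(P^tf)$. The chain is lazy, so $v_t-v_{t+1}\ge\sE(P^tf)$. Since $\|P^tf\|_\infty\le\|f\|_\infty$, induction gives
\begin{equation}\label{decay}
v_t\le e^{-t/\tau}v_0+\epsilon\|f\|_\infty^2 .
\end{equation}
By enlarging $C_k$, we may assume that $n$ is large in terms of $k$.

For (i), note that $\varrho_f(2t)=v_t/v_0$. By the spectral theorem, $\tint(f)\le2t+\rel\,\varrho_f(2t)$ for every $t\ge1$. Take $t=\lceil6\tau\log n\rceil$. Then $\varrho_f(2t)\le2n^{-6}$ by~\eqref{decay}, while $\rel\le Cn^5$ by~\cite{CGHT}.

For (ii), let $f$ be the indicator of an event. Cauchy--Schwarz gives $|\nu P^tf-\pi(f)|\le(n^kv_t)^{1/2}$. By~\eqref{decay}, this is at most $1/n$ once $t\ge(k+3)\tau\log n$.

For (iii), the upper bound follows from (i) and Lemma~\ref{lem:lower}. Jensen's inequality for the spectral measure gives $\tint(\sN)+\frac12\ge\var_\pi\sN/\sE(\sN)$, so the same lemma gives the lower bound.
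\end{proof}

\end{document}
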